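\documentclass[10pt,journal,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Snew}{\mathcal{S}^{\mathrm{new}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oprocend}{\unskip\hfill$\square$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\begin{document}

\title{\LARGE A Short Proof of Eigenfunction Retention\\
  for Subspace Pruning via Principal Vectors}
\author{Claude}
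\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Pruning algorithms make a finite-dimensional space of observables
  nearly Koopman invariant by discarding principal vectors that form
  large angles with its image. Shah and Cort\'es bounded the distance
  from the pruned space to an eigenfunction that has a nonzero
  eigenvalue and lies near the initial space. They assume that the
  operator is injective on that space, and that its gain there and on
  the initial approximation error is bounded by given constants. We
  give a short proof of their theorem under the same hypotheses, with
  a smaller constant. The proof measures the error in a graph norm,
  where each pruning step costs a single triangle inequality. It needs
  neither a perturbation estimate for angles nor a propagation of the
  hypotheses to the intermediate spaces. Separately, we prove a bound
  in terms of the norm of the residual operator and construct examples
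  that attain it for any number of steps.
\end{abstract}

\section{Introduction}

A finite-dimensional Koopman model predicts well when its space of
observables is close to invariant. One way to obtain such a space is
to start from a large dictionary and repeatedly discard its least
invariant directions. A dictionary seldom contains an eigenfunction
exactly, so it matters whether a good approximation of one survives
this process. Shah and Cort\'es answer this question with their
external eigenfunction bound~\cite[Theorem~5.7]{SC:26}, the main
result of their analysis and the motivation for their hybrid pruning
algorithm. This paper shows that the bound follows from one expansion
in principal vectors and the triangle inequality.

\subsection*{Literature Review}

Algebraic pruning methods for Koopman dictionaries include Symmetric
Subspace Decomposition~\cite{HC:22}, its tunable version~\cite{HC:23},
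and Recursive Forward-Backward Extended Dynamic Mode Decomposition
(RFB-EDMD)~\cite{HC:25}. The largest principal angle between a space
and its image was identified in~\cite{HC:24} as a measure of
worst-case prediction error. Single-principal-vector (SPV) pruning
appears in~\cite{SC:26-conf} and is carried over to kernel spaces
in~\cite{SC:26-rkhs}. Independently, Conradie et al.~\cite{CBLBC:26}
proposed truncating a dictionary according to its principal angles.
Multiple-principal-vector (MPV) pruning and the external eigenfunction
bound are due to~\cite{SC:26}, which contains the only earlier proof
of that bound known to us.

Our ingredients are familiar from numerical linear algebra. The
projection of an eigenvector onto a nearby subspace has a small
residual, a basic observation in the analysis of the Rayleigh--Ritz
method~\cite{JS:01,Saad:11}. Bounding a component of a vector by a
residual divided by a gap is the pattern of the $\sin\theta$ theorem
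of Davis and Kahan~\cite{DK:70}. The relation between the residual of
an observable and the angle it forms with its Koopman image is
recorded in~\cite[Section~3.2]{CBLBC:26}. The expansion that we use is
the one behind~\cite[Lemma~5.1]{SC:26}, and graph norms are a standard
device of operator theory.

\subsection*{Statement of Contributions}

Throughout, the Koopman operator is injective on the initial space and
the eigenvalue is nonzero.

\textbf{(1) short proof of the retention bound:} we
prove~\cite[Theorem~5.7]{SC:26} under its original hypotheses, with a
smaller amplification factor at every step
(Theorem~\ref{thm:main}). The new point is to follow the error and its
residual together in one norm. Three of the four lemmas in the
original proof then become unnecessary, and the fourth reduces to one
line.

\textbf{(2) a sharp bound:} we show that a step multiplies the
distance to the eigenfunction by at most the norm of a residual
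operator divided by the smallest discarded principal sine
(Theorem~\ref{thm:sharp}). Equality can hold over arbitrarily long
runs of SPV and MPV (Proposition~\ref{prop:equality}). The short proof
does not depend on this part.

\subsection*{Notation}

We write $[s]=\{1,\dots,s\}$. For a finite-dimensional subspace $\Sc$
of a Hilbert space, $P_{\Sc}$ is the orthogonal projection and
$\dist(g,\Sc)=\|g-P_{\Sc}g\|$. Orthogonal sums are written with
$\oplus$. The angle $\theta(g,h)$ between nonzero vectors satisfies
$\|g\|\sin\theta(g,h)=\min_{t\in\real}\|g-th\|$.

\section{Preliminaries}

This section fixes the setting and derives the one fact about
principal vectors that the proof requires.

\subsection{The Koopman Operator}

Let $x^+=\Phi(x)$ be a dynamical system, and let $\Fc$ be a real
Hilbert space of observables on which $\Kc g=g\circ\Phi$ defines an
operator $\Kc:\Fc\to\Fc$. We use only the linearity of $\Kc$, and do
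not require it to be bounded on $\Fc$.

\smallskip
\noindent\textbf{Standing Assumption:} As in~\cite{SC:26}, the spaces
to be pruned satisfy $\dim\Kc\Sc=\dim\Sc<\infty$. This says that $\Kc$
is injective on $\Sc$, and hence on all its subspaces.

\subsection{Principal Angles and Vectors}

Let $s=\dim\Sc$. For $i=1,\dots,s$ in turn, choose unit vectors
$u_i\in\Sc$ and $v_i\in\Kc\Sc$ that maximize $\ip{u_i}{v_i}$ subject
to $u_i\perp u_j$ and $v_i\perp v_j$ for all $j<i$. These are the
\emph{principal vectors}, and the maximum is the cosine of the
\emph{principal angle} $\theta_i\in[0,\pi/2]$. The two families are
orthonormal bases of $\Sc$ and $\Kc\Sc$, and satisfy the classical
relation~\cite{BG:73}
\begin{equation}\label{eq:biorth}
  \ip{u_i}{v_j}=\delta_{ij}\cos\theta_i .
\end{equation}
Indeed, for $i<j$ the function
$t\mapsto\ip{u_i}{v_i\cos t+v_j\sin t}$ is maximal at $t=0$, so its
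derivative there, $\ip{u_i}{v_j}$, is zero. The case $i>j$ is
symmetric. Subtracting $\sum_i\ip{g}{v_i}^2$ from $\|g\|^2$, we obtain
\begin{equation}\label{eq:identity}
  \dist(g,\Kc\Sc)^2=\sum_{i=1}^s\ip{g}{u_i}^2\sin^2\theta_i,
  \qquad g\in\Sc .
\end{equation}

\subsection{Subspace Pruning}

\begin{definition}[Pruning Step]\label{def:step}
  Let $\Ic\subseteq[s]$ be nonempty, with
  $\gamma=\min_{i\in\Ic}\sin\theta_i>0$. The passage from $\Sc$ to
  $\Snew=\spn\{u_i\}_{i\notin\Ic}$ is a \emph{pruning step with
    gap}~$\gamma$.
\end{definition}

Given a tolerance $\tau\ge0$, both algorithms of~\cite{SC:26} take
such steps until no principal sine exceeds $\tau$, recomputing the
principal vectors each time. SPV uses $\Ic=\{s\}$, and MPV uses
$\Ic=\{i:\sin\theta_i>\tau\}$. The hybrid algorithm runs MPV and then
SPV, so it is covered as well.

\section{Problem Statement}

Let $\Sc_0\supset\Sc_1\supset\dots\supset\Sc_T$ be generated by
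pruning steps with gaps $\gamma_1,\dots,\gamma_T$. Let $f\in\Fc$
satisfy $\Kc f=\lambda f$ with $\lambda\ne0$, and put
$f_0=P_{\Sc_0}f$. The hypotheses of~\cite{SC:26} are
\begin{subequations}\label{eq:hyp}
  \begin{align}
    \|f-f_0\|&\le\epsilon, \label{eq:close}\\
    \|\Kc(f-f_0)\|&\le L_\perp\|f-f_0\|, \label{eq:admissible}\\
    \|\Kc h\|&\le L\|h\|\quad\text{for all }h\in\Sc_0 .
               \label{eq:gain}
  \end{align}
\end{subequations}
The first two are called $\epsilon$-\emph{closeness} and
$\Sc_0$-\emph{admissibility} there.

\begin{problem}[Retention of External Eigenfunctions]
  Give a direct proof that~\eqref{eq:hyp} implies
  \begin{equation}\label{eq:target}
    \dist(f,\Sc_T)\le\epsilon\prod_{k=1}^T
    \sqrt{1+\frac{\tilde C_{\mathrm{ext}}^2}{\gamma_k^2}},
  \end{equation}
  where $\tilde C_{\mathrm{ext}}=2+4(L_\perp+L)/|\lambda|$.
\end{problem}

Inequality~\eqref{eq:target} is the conclusion
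of~\cite[Theorem~5.7]{SC:26}. It is stated there for MPV steps, with
$\|f\|=1$ and $\epsilon<1$. We do not need these restrictions.

Section~\ref{sec:retention} proves~\eqref{eq:target} and compares the
argument with the original one. Section~\ref{sec:sharp} gives the
sharp bound. The appendix explains how the two algorithmic theorems
of~\cite{SC:26} can also be read from~\eqref{eq:identity}.

\section{Retention of Eigenfunctions}\label{sec:retention}

We first bound what an arbitrary function loses in one step, and then
apply this bound along the whole run.

\subsection{Information Loss in One Step}

\begin{lemma}[Residuals Bound the Loss]\label{lem:loss}
  If $\Snew$ is obtained from $\Sc$ by a pruning step with gap
  $\gamma$, then
  \[
    \gamma\dist(g,\Snew)\le\|g-\mu\Kc g\|
    \quad\text{for all }g\in\Sc,\ \mu\in\real .
  \]
\end{lemma}
\begin{IEEEproof}
  The square of the left side is
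  $\gamma^2\sum_{i\in\Ic}\ip{g}{u_i}^2$. This is at most
  $\dist(g,\Kc\Sc)^2$ by~\eqref{eq:identity}, and
  $\mu\Kc g\in\Kc\Sc$.
\end{IEEEproof}

\subsection{External Eigenfunctions}

Since the loss in a step is governed by a residual, we measure the
error in a norm that also controls the residual.

\begin{theorem}[External Eigenfunction Bound]\label{thm:main}
  Let $\Sc_0\supset\dots\supset\Sc_T$ be generated by pruning steps
  with gaps $\gamma_1,\dots,\gamma_T$. Suppose that $\Kc f=\lambda f$
  with $\lambda\ne0$ and that~\eqref{eq:hyp} holds. Then, with
  $M=1+\max\{L,L_\perp\}/|\lambda|$,
  \begin{equation}\label{eq:main}
    \dist(f,\Sc_T)\le\epsilon\prod_{k=1}^T
    \Big(1+\frac{M}{\gamma_k}\Big).
  \end{equation}
  In particular, \eqref{eq:target} holds.
\end{theorem}
\begin{IEEEproof}
  Let $A=I-\lambda^{-1}\Kc$, so that $Af=0$, and equip $\Fc$ with the
  graph norm
  \[
    \|h\|_*=\max\big\{\|h\|,\ \|Ah\|/M\big\}.
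  \]
  By~\eqref{eq:admissible} and~\eqref{eq:gain}, we have
  $\|h\|_*=\|h\|$ for $h=f-f_0$ and for all $h\in\Sc_0$. Put
  $f_k=P_{\Sc_k}f_{k-1}$ for $k\in[T]$. Lemma~\ref{lem:loss} with
  $\mu=1/\lambda$ gives
  \begin{align*}
    \gamma_k\|f_{k-1}-f_k\|_*
    &=\gamma_k\dist(f_{k-1},\Sc_k)\le\|Af_{k-1}\|\\
    &=\|A(f-f_{k-1})\|\le M\|f-f_{k-1}\|_* .
  \end{align*}
  By the triangle inequality,
  \[
    \|f-f_k\|_*\le(1+M/\gamma_k)\,\|f-f_{k-1}\|_* .
  \]
  Since $\|f-f_0\|_*\le\epsilon$ and
  $\dist(f,\Sc_T)\le\|f-f_T\|_*$, this proves~\eqref{eq:main}.
  Finally, $\gamma_k\le1$ gives
  $1+M/\gamma_k\le(1+M)/\gamma_k\le\tilde C_{\mathrm{ext}}/\gamma_k$,
  and~\eqref{eq:target} follows.
\end{IEEEproof}

\begin{remark}[Comparison with the Original Proof]
  The induction in~\cite{SC:26} carries only the distance from $f$ to
  the current space, so control of the dynamics has to be rebuilt at
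  every step. Admissibility is first transferred to that space
  (Lemma~5.6 there). The distance is then converted into an angle
  between the projection of $f$ and its image (Lemma~5.5), by means of
  a perturbation lemma for sines proved in the appendix
  of~\cite{SC:26}. After a normalization, the angle is converted back
  into a distance (Lemma~5.1), which enters a Pythagorean recursion.

  The graph norm carries the residual from one step to the next, which
  makes the first three lemmas unnecessary. Admissibility is used only
  for $\Sc_0$, and no angle between functions appears. Nothing is
  normalized, so the case $f_k=0$ needs no attention. Only the
  expansion behind Lemma~5.1 remains, as our Lemma~\ref{lem:loss}.
  \oprocend
\end{remark}

\subsection{Approximate Eigenfunctions}

Lemma~\ref{lem:loss} also yields the companion stability
result~\cite[Theorem~5.3]{SC:26} without the perturbation lemma, and
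with $L/m$ in place of $4L/m$.

\begin{corollary}[Stability of a Pruning Step]
  Let $\Snew$ be obtained from $\Sc$ by a pruning step with gap
  $\gamma$, and let $\|\Kc|_{\Sc}\|\le L$. Let $g\in\Sc$ be a unit
  vector with $\|\Kc g\|\ge m>0$ and
  $\sin\theta(g,\Kc g)\le\epsilon$. If $g'=P_{\Snew}g$ is nonzero, so
  that the angle below is defined, then
  \[
    \sin\theta(g',\Kc g')\le
    \Big(1+\frac1\gamma\Big(2+\frac Lm\Big)\Big)\epsilon .
  \]
\end{corollary}
\begin{IEEEproof}
  Let $\mu\Kc g$ be the projection of $g$ onto $\spn(\Kc g)$. Then
  $|\mu|\le1/m$ and $\|g-\mu\Kc g\|\le\epsilon$, so
  Lemma~\ref{lem:loss} gives $\|g-g'\|\le\epsilon/\gamma$. With
  $\sigma=\sin\theta(g',\Kc g')\le1$,
  \begin{align*}
    \sigma\|g'\|&\le\|g'-\mu\Kc g'\|
                  \le\epsilon+(1+L/m)\,\epsilon/\gamma,\\
    \sigma(1-\|g'\|)&\le\|g-g'\|\le\epsilon/\gamma .
  \end{align*}
  The claim is the sum of these two inequalities.
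\end{IEEEproof}

\section{Worst-Case Error Amplification}\label{sec:sharp}

Both~\eqref{eq:target} and~\eqref{eq:main} allow the error to grow
like the product of the inverse gaps. Here we show that this growth
does occur, and we determine the best constant in terms of the norm of
the residual operator.

\subsection{A Sharp Bound}

So far we have applied Lemma~\ref{lem:loss} to the projection of $f$.
Optimizing over the function to which it is applied gives the next
result.

\begin{theorem}[Sharp Retention Bound]\label{thm:sharp}
  Let $\Sc_0\supset\dots\supset\Sc_T$ be generated by pruning steps
  with gaps $\gamma_1,\dots,\gamma_T$, and let $\Kc f=\lambda f$ with
  $\lambda\ne0$. Let $M_0$ be the norm of the restriction of
  $A=I-\lambda^{-1}\Kc$ to $\Sc_0+\spn(f)$. Then
  \begin{equation}\label{eq:sharp}
    \dist(f,\Sc_T)\le\dist(f,\Sc_0)\prod_{k=1}^T\frac{M_0}{\gamma_k}.
  \end{equation}
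\end{theorem}
\begin{IEEEproof}
  It suffices to show
  $\gamma_k\dist(f,\Sc_k)\le M_0\dist(f,\Sc_{k-1})$ for each $k$. Let
  $r=f-P_{\Sc_k}f$, which we may assume is nonzero. The vector
  $P_{\Sc_{k-1}}r$ is orthogonal to $\Sc_k$, so it is a multiple,
  possibly zero, of a unit vector $u\in\Sc_{k-1}\cap\Sc_k^\perp$.
  Hence
  \[
    \dist(f,\Sc_{k-1})=\dist(r,\Sc_{k-1})=\|r\|\sin\theta(r,u).
  \]
  For $t\in\real$, the function $g=u+tP_{\Sc_k}f\in\Sc_{k-1}$ is at
  distance $1$ from $\Sc_k$, and $g-tf=u-tr$. By Lemma~\ref{lem:loss},
  \[
    \gamma_k\le\|Ag\|=\|A(u-tr)\|\le M_0\|u-tr\| .
  \]
  Minimizing over $t$ gives $\gamma_k\le M_0\sin\theta(r,u)$, and it
  remains to multiply by $\|r\|=\dist(f,\Sc_k)$.
\end{IEEEproof}

Under~\eqref{eq:hyp}, we have
$M_0\le1+\sqrt{L^2+L_\perp^2}/|\lambda|$. To see this, split a
function along $\Sc_0\oplus\spn(f-f_0)$, as
in~\cite[Lemma~5.6]{SC:26}, bound $\Kc$ on each part, and apply the
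Cauchy--Schwarz inequality.

\subsection{Attainment of the Bound}

The examples below are built from two sequences of planar orthogonal
transformations. One prescribes the principal angles, and the other
prescribes the position of the eigenfunction. It is enough to
construct a matrix $\Kc$, because every real square matrix is the
Koopman operator of $x^+=\Kc^\top x$ on the linear observables
$x\mapsto h^\top x$. On these observables, the $L_2$ inner product of
the standard Gaussian measure is the Euclidean inner product of the
coefficients.

\begin{proposition}[Equality for Runs of Any Length]
  \label{prop:equality}
  Let $T\ge1$, $\gamma_1,\dots,\gamma_T\in(0,1)$,
  $M_0\ge\max_k\gamma_k$, and $\eta\in(0,1]$. There are a linear
  operator $\Kc$ on $\real^{T+2}$, a subspace $\Sc_0$ on which it is
  injective, and a unit vector $f=\Kc f$ such that:
  \begin{enumerate}
  \item[a)] $I-\Kc$ has norm $M_0$ on $\Sc_0+\spn(f)$;
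  \item[b)] SPV and MPV, started at $\Sc_0$ with any tolerance
    $0\le\tau<\min_k\gamma_k$, stop after exactly $T$ steps, with gaps
    $\gamma_1,\dots,\gamma_T$;
  \item[c)] both sides of~\eqref{eq:sharp} equal $\eta$.
  \end{enumerate}
\end{proposition}
\begin{IEEEproof}
  Let $e_0,\dots,e_{T+1}$ be the standard basis, and set
  $\Sc_k=\spn(e_{k+1},\dots,e_{T+1})$. Choose
  $\alpha_k,\beta_k\in(0,\pi/2]$ with
  $\sin\alpha_k=M_0\sin\beta_k=\gamma_k$. Starting from
  $p_0=q_0=e_0$, define for $k\in[T]$
  \begin{align*}
    n_k&=e_k\sin\alpha_k+p_{k-1}\cos\alpha_k,\\
    p_k&=e_k\cos\alpha_k-p_{k-1}\sin\alpha_k,\\
    z_k&=e_k\sin\beta_k-q_{k-1}\cos\beta_k,\\
    q_k&=e_k\cos\beta_k+q_{k-1}\sin\beta_k .
  \end{align*}
  By induction, $(n_1,\dots,n_k,p_k)$ and $(z_1,\dots,z_k,q_k)$ are
  orthonormal bases of $\Sc_k^\perp$. Let
  \begin{align*}
    \Kc h&=h-M_0\sum_{k=1}^T\ip{h}{z_k}\,n_k,\\
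    f&=\eta\,q_T+\sqrt{1-\eta^2}\,e_{T+1}.
  \end{align*}
  Then $\|f\|=1$, $\Kc f=f$, $\|I-\Kc\|=M_0$, $\dist(f,\Sc_T)=\eta$,
  and
  \[
    \dist(f,\Sc_0)=\eta\ip{q_T}{e_0}
    =\eta\prod_{k=1}^T\frac{\gamma_k}{M_0}>0 .
  \]
  In particular, $\Sc_0+\spn(f)=\real^{T+2}$, which gives a). For b)
  and c), we must check that both algorithms generate the
  spaces~$\Sc_k$.

  Complete $n_1,\dots,n_T$ to an orthonormal basis with $n_{T+1}=p_T$
  and $n_{T+2}=e_{T+1}$. For $i,j\in[T]$,
  \[
    \ip{\Kc e_j}{n_i}=\ip{e_j}{n_i}-M_0\ip{e_j}{z_i}.
  \]
  Both terms vanish for $i<j$, and they cancel for $i=j$. For $i=j+1$
  the value is
  \[
    \cos\alpha_j\cos\alpha_{j+1}+M_0\cos\beta_j\cos\beta_{j+1}>0 .
  \]
  Also, $\ip{\Kc e_T}{n_{T+1}}=\cos\alpha_T>0$ and
  $\Kc e_{T+1}=n_{T+2}$. Thus, for every $j\in[T+1]$, the vector
  $\Kc e_j$ lies in $\spn(n_{j+1},\dots,n_{T+2})$ and has a nonzero
  component along $n_{j+1}$. By triangularity, $\Kc$ is injective on
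  $\Sc_0$ and, for $k\in[T]$,
  \[
    \Kc\Sc_{k-1}=\spn(n_{k+1},\dots,n_{T+2})=\spn(p_k)\oplus\Sc_k .
  \]
  On the other hand, $\Sc_{k-1}=\spn(e_k)\oplus\Sc_k$ and
  $\ip{e_k}{p_k}=\cos\alpha_k$. The only nonzero principal angle
  between $\Sc_{k-1}$ and its image is therefore $\alpha_k$, with
  principal vector $e_k$. Both algorithms discard $e_k$, with gap
  $\gamma_k$, and both stop at $\Sc_T=\Kc\Sc_T$.
\end{IEEEproof}

For example, if $M_0=1$ and every gap is $1/2$, an initial distance of
$2^{-T}$ can grow to $1$. The eigenfunction is then lost entirely,
even in exact arithmetic.

\section{Conclusions}

We have derived the external eigenfunction bound of~\cite{SC:26},
under its original hypotheses and with a smaller constant, from a
one-line residual estimate and the triangle inequality in a graph
norm. The same estimate gives a bound in terms of the gaps and the
norm of the residual operator, and that bound is attained by both SPV
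and MPV. A guarantee that avoids the product of the inverse gaps must
therefore use further information about the dictionary or the
dynamics, or a different pruning rule.

\section{Appendix}

Nothing above depends on this appendix. It condenses the computations
behind Theorems~4.3 and~6.1 of~\cite{SC:26} by means
of~\eqref{eq:identity}.

The self-adjoint operator $G_{\Sc}=P_{\Sc}(I-P_{\Kc\Sc})|_{\Sc}$ has
quadratic form $\dist(g,\Kc\Sc)^2$. Hence~\eqref{eq:identity} says
that $G_{\Sc}u_i=(\sin^2\theta_i)u_i$. Conversely, any orthonormal
eigenbasis, ordered by increasing eigenvalue, is a family of principal
vectors. Such a basis differs from $(u_i)$ by orthogonal changes
within groups of equal angle. Making the same changes to $(v_i)$
preserves~\eqref{eq:biorth}, which implies the defining maximality by
the Cauchy--Schwarz inequality.

\subsection{Equivalence with RFB-EDMD}

Let $D$ and $D_+$ hold the values of a dictionary at the data points
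and at their successors, and assume that both have full column rank.
The empirical inner product identifies $\Sc$ and $\Kc\Sc$ with their
column spaces. With $\dagger$ denoting the pseudoinverse, the matrix
of $G_{\Sc}$ in the dictionary basis is
\[
  D^\dagger(I-D_+D_+^\dagger)D=I-(D^\dagger D_+)(D_+^\dagger D).
\]
This is the consistency matrix whose top eigenvector RFB-EDMD
discards. Thus RFB-EDMD and SPV discard the same direction, provided
that ties are broken in the same way.

\subsection{Rank-One Updates}

Let $(\omega_l)$ be an orthonormal basis of the orthogonal complement
of $\Kc\Snew$ in $\Kc\Sc$. For $g\in\Snew$,
\[
  \dist(g,\Kc\Snew)^2=\dist(g,\Kc\Sc)^2+\sum_l\ip{g}{\omega_l}^2 .
\]
By~\eqref{eq:identity}, the matrix of $G_{\Snew}$ in the basis
$(u_i)_{i\notin\Ic}$ is therefore
\[
  \operatorname{diag}(\sin^2\theta_i)_{i\notin\Ic}+\sum_l b_lb_l^\top,
  \qquad b_l=\big(\ip{u_i}{\omega_l}\big)_{i\notin\Ic}.
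\]
Its eigenvalues are the new squared principal sines, and its
orthonormal eigenvectors give the coordinates of the new principal
vectors.

\end{document}
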